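# Lee–Yang Zeros for Self-Assembly and Non-Saturated Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lee–Yang theorem confines the zeros of the ferromagnetic Ising partition function to the unit circle, on every graph and at every temperature. We ask whether this survives in the *non-saturated Ising model* of tile self-assembly, where each site holds one of two tile types or is empty. We give an explicit necessary and sufficient condition for the theorem to hold on all graphs. If the geometric mean of the two tile concentrations is at least 1/2, it holds up to a sharp temperature and fails above it. The classification extends to all real parameters of the Blume–Emery–Griffiths model. For the non-saturated model with site-dependent fields, we also find the exact threshold for each maximum degree, and a special case is Shearer's bound for the Lovász local lemma. Within these regions, for fixed unequal concentrations, the model can be sampled and its partition function approximated in randomized polynomial time.

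## 1 Introduction

The complex zeros of a partition function carry information about both phase transitions and algorithms. The free energy can only be singular where zeros approach the real axis, and zero-free regions often lead to efficient methods for counting and sampling. The best known result of this kind is the circle theorem of Lee and Yang [14], which rules out a phase transition in the ferromagnetic Ising model as a nonzero external field is varied.

Greenberg and Randall [11] introduced the *non-saturated Ising model* as an abstraction of DNA-based self-assembly. Each site holds a tile of type **A**, a tile of type **B**, or nothing. Adjacent tiles contribute a weight $\lambda$ if they match and a smaller weight $\mu$ if they differ, while empty sites do not interact. They proved that a local Markov chain on the torus is fast at high temperature and slow at low temperature. They left open whether the Ising algorithms of Jerrum and Sinclair [13] and Randall and Wilson [17] extend to this model.

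In their model the two types are supplied equally. Suppose instead that they have concentrations $z_A=z/x$ and $z_B=zx$, so that the *bias* $x$ acts as an external field. Do the zeros in $x$ still lie on the unit circle when sites may be empty? We say that the model has the *Lee–Yang property* if the circle theorem holds in its usual multivariate form, with a separate bias at each site.

In physical terms this is a spin-one model with a biquadratic interaction [4]. That interaction vanishes when $\lambda\mu=1$, and then the circle theorem is known for $z\ge 1/2$ (see [12, 15]). Tiles, however, have $\lambda\mu>1$. Other sufficient conditions for generalized and diluted Ising models appear in [9, 22], and the zeros of lattice models at very low temperature are described in [3]. Sharp conditions are known for certain two-state systems with multi-spin interactions [16, 18]. We know of no necessary and sufficient condition in the biquadratic case. We show the following two theorems.

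**Theorem 1.** *Let $\lambda>\mu\ge1$. The non-saturated Ising model has the Lee–Yang property on every graph if and only if*

$$4z^2\ \ge\ \max\left\{1,\ \frac{(\lambda+\mu-2)^2}{(\lambda-\mu)^2(\lambda\mu-1)}\right\}.\tag{1}$$

*If (1) fails, then some star (possibly a single vertex) has a zero off the unit circle, even with the same bias at every site.*

**Theorem 2.** *Let $\lambda>\mu\ge1$ and $\Delta\ge1$, and put $\kappa=4(\lambda-1)(\mu-1)/(\lambda-\mu)^2$. The model has the Lee–Yang property on every graph of maximum degree at most $\Delta$ if and only if it has the property on every such tree. This happens if and only if*

$$4z^2\ \ge\ \min_{0<g\le1}\ g^{-\Delta}\max\left\{1,\ \frac{g(1+\kappa g)}{\lambda\mu-g}\right\}.\tag{2}$$

For a fixed tile design and $z\ge1/2$, condition (1) holds exactly when the temperature is at most a certain threshold. When $\mu=1$, $\Delta\ge2$ and $\lambda\le\Delta/(\Delta-1)$, condition (2) becomes

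$$\frac1{4z^2\lambda^\Delta}\ \le\ \frac{(\Delta-1)^{\Delta-1}}{\Delta^\Delta},\tag{3}$$

whose right side is Shearer's optimal constant for the Lovász local lemma [20].

The standard method of Asano contraction [2] treats each edge separately, after dividing the factor $2z$ at each vertex among its edges. For $\mu=z=1$ and unbounded degrees it requires $\lambda\ge2$, whereas the true threshold is $5/4$. We avoid this loss by an induction on edges, using the fact that emptying a site is the same as deleting it.

The same zero-freeness gives a partial answer to the question in [11].

**Theorem 3.** *Fix rationals $\lambda>\mu\ge1$ and positive rationals $z_A\ne z_B$, and let $z^2=z_Az_B$. If (1) holds, then on all graphs the model has a polynomial-time approximate sampler, and its partition function has a fully polynomial randomized approximation scheme (FPRAS). If (2) holds, the same is true on graphs of maximum degree at most $\Delta$.*

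Section 2 defines the model and Section 3 collects the tools we need. In Sections 4 and 5 we prove that our conditions are sufficient and necessary, respectively. Section 6 gives the algorithms.

## 2 Self-assembly with unequal concentrations

### 2.1 The non-saturated Ising model

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. A configuration $\sigma\in\{\mathbf A,\mathbf B,\mathbf 0\}^V$ has weight

$$w(\sigma)=\lambda^{\#\mathrm{match}}\,\mu^{\#\mathrm{differ}}\,z_A^{\#\mathbf A}\,z_B^{\#\mathbf B}.$$

Here #match counts edges joining two tiles of the same type, and #differ counts edges joining an **A** to a **B**. The partition function is $\sum_\sigma w(\sigma)$, and the Gibbs distribution is proportional to $w$.

For tiles at inverse temperature $\beta$ we have $\lambda=e^{\beta J_{AA}}$ and $\mu=e^{\beta J_{AB}}$, where $J_{AA}>J_{AB}\ge0$. The model of [11] has $J_{AB}>0$ and $z_A=z_B=1$.

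Some of our results allow arbitrary $\lambda,\mu,z>0$. Identify $\mathbf A,\mathbf 0,\mathbf B$ with $1,0,-1$ and write $\lambda=e^{K+J}$ and $\mu=e^{K-J}$. An edge then has weight $\exp(J\sigma_u\sigma_v+K\sigma_u^2\sigma_v^2)$, and we obtain the general Blume–Emery–Griffiths model with crystal field $-\ln z$. Throughout, we write

$$p=\frac{\lambda+\mu}2-1,\qquad q=\frac{\lambda-\mu}2,\qquad Y=4z^2.$$

Thus $\lambda\mu-1=2p+p^2-q^2$, and $1+\kappa=p^2/q^2$ when $q\neq0$.

### 2.2 The Lee–Yang property

Give each vertex $v$ its own bias $x_v$, and multiply its three weights by $x_v$. The partition function becomes the polynomial

$$Z_G(\mathbf x)=\sum_\sigma\lambda^{\#\mathrm{match}}\mu^{\#\mathrm{differ}}\prod_{\sigma_v=\mathbf A}z\prod_{\sigma_v=\mathbf 0}x_v\prod_{\sigma_v=\mathbf B}zx_v^2 .$$

Let $\mathbb D$ be the open unit disk.

**Definition 1.** *A polynomial is* stable *if it is nonzero whenever all its variables lie in $\mathbb D$. The model has the* Lee–Yang property *on $G$ if $Z_G$ is stable.*

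Exchanging **A** and **B** shows that $Z_G(\mathbf x)=Z_G(1/\mathbf x)\prod_v x_v^2$. The Lee–Yang property therefore places all zeros of $Z_G(x,\dots,x)$ on the unit circle.

Splitting the sum according to the state of $v$, we write

$$Z_G=A_v+x_vO_v+x_v^2B_v,$$

where $A_v,O_v,B_v$ are polynomials in the other variables. Note that $A_v$ is $Z_G$ evaluated at $x_v=0$, and that $O_v=Z_{G-v}$.

## 3 The basics of stability and sampling

### 3.1 Tools for locating zeros

We use two classical facts. The first is the two-variable case of the Grace–Walsh–Szegő theorem (see, e.g., [5]).

**Theorem 4.** *Let $F(s,s')=c_0+c_1(s+s')+c_2ss'$ have complex coefficients. If $F(s,s)\ne0$ for all $s\in\mathbb D$, then $F$ is stable.*

The second is closely related to Ruelle's description of Lee–Yang polynomials [18].

**Lemma 1.** *Let $P$ be a stable polynomial with real coefficients and degree at most $d_i$ in $x_i$. Put $P^*(\mathbf x)=P(1/\mathbf x)\prod_i x_i^{d_i}$. Then $|P^*|\le|P|$ whenever all variables lie in $\mathbb D$.*

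*Proof.* For $0<t<1$, the polynomial $P_t(\mathbf x)=P(t\mathbf x)$ has no zero on the closed polydisk. The ratio $P_t^*/P_t$ has modulus one when every $|x_i|=1$. Apply the maximum principle in each variable and let $t\to1$. □

### 3.2 Algorithms for the saturated model

Let $I(G)$ be the total weight of the configurations with no empty site. For $\lambda\geq\mu$, this is the partition function of a ferromagnetic Ising model with a uniform field.

**Theorem 5** ([13, 17])**.** *For $\lambda\ge\mu$ there is an FPRAS for $I(G)$ on all graphs. The corresponding Ising distribution can be sampled within total variation distance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

For the sampler, the field can be represented by one extra vertex joined to all the others.

## 4 Zeros on the circle at low temperature

In this section we assume that $\lambda>\mu>0$ and $\lambda+\mu\ge2$. We reduce the Lee–Yang property to an inequality for a single edge.

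**Definition 2.** *A pair $(y,g)$ with $y\ge1$ and $0<g\le1$ is* admissible *if*

$$(1+\lambda c)(1+\mu c)+q^2y\ \ge\ g(1+c)^2\qquad\text{for all real } c \text{ with } c^2\le y.\tag{4}$$

The left side arises as follows. If $c=\sqrt y\cos\theta$, then

$$\Big|1+\tfrac{\sqrt y}2\big(\lambda e^{-i\theta}+\mu e^{i\theta}\big)\Big|^2=\big(1+(1+p)c\big)^2+q^2(y-c^2)=(1+\lambda c)(1+\mu c)+q^2y.\tag{5}$$

**Theorem 6.** *Suppose that $Yg^\Delta\ge1$ and that $(Yg^{\Delta-1},g)$ is admissible. Then $Z_G$ is stable for every graph $G$ of maximum degree at most $\Delta$.*

The proof tracks how much a tile at $v$ outweighs an empty site at $v$, in absolute value.

**Definition 3.** *A vertex $v$ has* reserve *$y>0$ if $A_v$ is stable and $4|A_v|^2\ge y|O_v|^2$ whenever all variables lie in $\mathbb D$.*

A vertex with reserve $y$ also has every smaller reserve. The first lemma turns a reserve into stability.

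**Lemma 2.** *If $v$ has reserve $y$, then $A_v+\sqrt y\,x_vO_v+x_v^2B_v$ is stable. In particular, if some vertex has reserve 1, then $Z_G$ is stable.*

*Proof.* Let $P=A_v+\frac{\sqrt y}2x_vO_v$. On the polydisk the second term has modulus at most $|x_v||A_v|<|A_v|$, so $P$ is stable. Form $P^*$ using degree one for $x_v$ and degree two for the other variables. By the symmetry between **A** and **B**,

$$P^*=x_vB_v+\tfrac{\sqrt y}2O_v.$$

The polynomial in the statement is $P+x_vP^*$, and Lemma 1 gives $|x_vP^*|<|P|$. □

The second lemma uses this stability to control the effect of one more neighbor of type **A**.

**Lemma 3.** *Let $(y,g)$ be admissible. Suppose that $a,o,b\in\mathbb C$ and that $a+\sqrt y\,ot+bt^2\ne0$ for all $t\in\mathbb D$. Then*

$$|\lambda a+o+\mu b|^2\ \ge\ g\,|a+o+b|^2.$$

*Proof.* The quadratic factors as $a(1+st)(1+s't)$ with $a\neq0$ and $|s|,|s'|\le1$. Define

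$$F_1(s,s')=\lambda+\frac{s+s'}{\sqrt y}+\mu ss',\qquad F_0(s,s')=1+\frac{s+s'}{\sqrt y}+ss'.$$

Then $\lambda a+o+\mu b=aF_1$ and $a+o+b=aF_0$. We must show that $|F_1|^2\ge g|F_0|^2$ on the closed bidisk. When $s=s'=e^{i\theta}$, this follows from (4) and (5) after multiplying by $y/4$.

Next we check that $F_1(s,s)$ has no zero in $\mathbb D$. Its roots have product $\lambda/\mu>1$, which settles the case of non-real roots. Real roots are negative, and $-1$ does not lie strictly between them because $F_1(-1,-1)\ge\lambda+\mu-2\ge0$. Hence both are at most $-1$.

The rational function $F_0(s,s)/F_1(s,s)$ thus has no pole in $\mathbb D$. It is bounded by $g^{-1/2}$ on the unit circle, so the same bound holds in $\mathbb D$. Consequently, for complex $\eta$ with $|\eta|<\sqrt g$, the polynomial $F_1-\eta F_0$ is nonzero when $s=s'\in\mathbb D$. By Theorem 4 it is stable. Since this holds for every such $\eta$, we have $|F_1|\ge\sqrt g\,|F_0|$ on $\mathbb D^2$, and by continuity on its closure. □

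We can now combine the two lemmas.

*Proof of Theorem 6.* We show by induction on the number of edges that $Z_G$ is stable and that every vertex $v$ has reserve $Yg^{\deg v}$.

An isolated vertex satisfies $A_v=zO_v$, so it has reserve $Y$ as soon as $Z_G$ is known to be stable. If $G$ has no edges, then $Z_G=\prod_v(z+x_v+zx_v^2)$, which is stable because $Y\ge1$.

Otherwise, let $v$ be any non-isolated vertex. Choose an edge $uv$ and delete it to obtain $G'$, whose polynomials we mark with primes. Set $x_v=0$, which forces an **A** at $v$, and fix the other variables in $\mathbb D$. Put

$$a=A'_u,\qquad o=x_uO'_u,\qquad b=x_u^2B'_u.$$

Splitting according to the state of $u$, we get

$$A'_v=a+o+b,\qquad A_v=\lambda a+o+\mu b.$$

In $G'$ the vertex $u$ has degree at most $\Delta-1$, so by induction it has reserve $y=Yg^{\Delta-1}$. Lemma 2, with $tx_u$ in place of $x_u$, shows that $a+\sqrt y\,ot+bt^2\neq0$ for $t\in\mathbb D$. Lemma 3 now gives

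$$|A_v|^2\ge g|A'_v|^2>0.$$

On the other hand $O_v=O'_v$, since an empty site does not interact with its neighbors. By induction $v$ has reserve $Yg^{\deg v-1}$ in $G'$, so it has reserve $Yg^{\deg v}\ge1$ in $G$. By Lemma 2, $Z_G$ is stable. □

It remains to identify the admissible pairs.

**Lemma 4.** *Let $y\ge1$.*

1. *The pair $(y,1)$ is admissible if and only if $\lambda+\mu\ge2\lambda\mu$ or $p^2\le q^2y(\lambda\mu-1)$.*
2. *Suppose that $\mu\ge1$, and let $f(y)=(\lambda\mu y-1)/(y+\kappa)>0$. Then $(y,g)$ is admissible whenever $0<g\le\min\{1,f(y)\}$. If $f(y)<1$, then (4) with $g=f(y)$ is an equality at some $c\in(-1,0)$.*

*Proof.* For $g=1$, the difference between the two sides of (4) is

$$(\lambda\mu-1)c^2+2pc+q^2y=2pc(1+c)+p^2c^2+q^2(y-c^2).$$

The second form is nonnegative when $c^2\le y$ and $c\notin(-1,0)$. So admissibility fails exactly when the quadratic has a negative minimum inside $(-1,0)$. This means $0<p<\lambda\mu-1$ and $p^2>q^2y(\lambda\mu-1)$. Since $p=0$ forces $\lambda\mu<1$, the first statement follows.

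For the second, divide the left side of (4) by $(1+c)^2$ and substitute $t=1/(1+c)$. The quotient is

$$\lambda\mu-2Mt+q^2(y+\kappa)t^2,\qquad M=\tfrac12\big(\lambda(\mu-1)+\mu(\lambda-1)\big)>0.$$

Using $M^2=q^2(1+\lambda\mu\kappa)$, its minimum over real $t$ is

$$\lambda\mu-\frac{1+\lambda\mu\kappa}{y+\kappa}=f(y).$$

This proves admissibility, with $c=-1$ following by continuity. The minimum is attained at some $t>0$, that is, at some $c>-1$. The quotient exceeds 1 for $c\ge0$, so if $f(y)<1$ the minimizer lies in $(-1,0)$. □

## 5 Zeros off the circle at high temperature

We now show that Theorem 6 loses nothing. Stars supply the obstructions when degrees are unbounded, and deeper trees supply them when degrees are bounded.

### 5.1 Stars

The following theorem classifies the entire Blume–Emery–Griffiths model. We omit the non-interacting case $\lambda=\mu=1$, where the condition is simply $z\ge1/2$.

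**Theorem 7.** *Let $\lambda,\mu,z>0$ with $(\lambda,\mu)\ne(1,1)$. The following are equivalent.*

1. *The model has the Lee–Yang property on every graph.*
2. *For every star $G$ with $k\ge0$ leaves, all zeros of $Z_G(x,\dots,x)$ lie on the unit circle.*
3. *We have $z\ge1/2$, $\lambda>\mu$ and $\lambda+\mu\ge2$, and either*

$$\lambda+\mu\ge2\lambda\mu\qquad\text{or}\qquad(\lambda+\mu-2)^2\le4z^2(\lambda-\mu)^2(\lambda\mu-1).$$

When $\lambda>\mu\ge1$ we have $\lambda+\mu<2\lambda\mu$, so Theorem 1 is a special case.

The star with $k$ leaves has partition function

$$Z_k(x)=zW_A^k+xW_0^k+zx^2W_B^k,$$

where

$$W_A=\lambda z+x+\mu zx^2,\qquad W_0=z+x+zx^2,\qquad W_B=\mu z+x+\lambda zx^2.$$

The next lemma uses the familiar principle that zeros of such sums accumulate where the dominant term changes (see, e.g., [21]).

**Lemma 5.** *Let $(\lambda,\mu)\ne(1,1)$. If no $Z_k$ has a zero in $\mathbb D$, then $|W_A|\ge\max\{|W_0|,|W_B|\}$ on the closed disk.*

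*Proof.* The functions $h_k=\frac1k\ln|Z_k|$ are harmonic on $\mathbb D$ and uniformly bounded above, and $h_k(0)\to\ln|W_A(0)|$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function $h$.

If two of $W_A,W_0,W_B$ have equal moduli on an open set, they are proportional. They are then identical, because their coefficients of $x$ agree. The only possible coincidence is $W_A=W_B$, in which case the two terms merge with coefficient $z(1+x^2)$, which is nonzero on $\mathbb D$.

Thus a single term dominates at a dense set of points. By continuity, $e^h=\max\{|W_A|,|W_0|,|W_B|\}$ throughout $\mathbb D$. The subharmonic function $\ln|W_A|-h$ is at most zero and vanishes at the origin, so it vanishes identically. □

*Proof of Theorem 7.* Statement 1 implies statement 2 by Section 2.2. Statement 3 implies statement 1 by Lemma 4 and Theorem 6 with $g=1$.

Now assume statement 2. The case $k=0$ gives $z\ge1/2$. Lemma 5 gives $\lambda\ge\mu$ at $x=0$ and $\lambda+\mu\ge2$ at $x=1$. By (5), on the unit circle it gives (4) with $y=Y$ and $g=1$. If $\lambda=\mu$, then $\lambda>1$ and (4) fails at $c=-1/\lambda$. Hence $\lambda>\mu$, and statement 3 follows from Lemma 4. □

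To see how (1) depends on temperature, let $r=(\mu-1)/(\lambda-1)$. The fraction in (1) equals

$$\Big(\frac{1+r}{1-r}\Big)^2\frac1{\lambda\mu-1}.$$

The ratio $r<1$ is nonincreasing in $\beta$, because $\frac{d}{d\beta}\ln(e^{\beta J}-1)$ increases with $J>0$. So the fraction decreases strictly from $\infty$ to $0$ as $\beta$ grows, and each $z\ge1/2$ has a single threshold temperature.

At the concentration $z=1$ used in [11], condition (1) reads

$$\lambda+\mu-2\le2(\lambda-\mu)\sqrt{\lambda\mu-1}.$$

It holds whenever $\lambda-\mu\ge1$ and $\mu\ge1$. Indeed, then $p\ge q\ge1/2$, and so $4q^2(2p+p^2-q^2)\ge8pq^2+p^2-q^2\ge p^2$. This includes the whole range $\lambda/\mu>28$ in which the local chain was shown to be slow.

### 5.2 Trees of bounded degree

Now let $\lambda>\mu\ge1$. We build trees on which the inequality in Lemma 3 is tight at every step. For a bias with $|x_v|=1$, we divide the three weights at $v$ by $x_v$, so that they become $z\bar x_v$, $1$ and $zx_v$.

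A *branch* is a rooted tree in which every vertex has at most $\Delta-1$ children and a bias of modulus one. Join its root to an outside vertex. We say that the branch has *strength* $g>0$ if its total weights, when the outside vertex is in state $\mathbf A,\mathbf 0,\mathbf B$, are

$$\rho\gamma,\qquad\rho,\qquad\rho\bar\gamma,$$

where $\rho\ne0$ is real and $|\gamma|^2=g$. We allow the empty branch, which has strength 1.

**Lemma 6.** *Suppose that the Lee–Yang property holds on all trees of maximum degree at most $\Delta$, and that some branch has strength $g\le1$. Then $Yg^\Delta\ge1$. Moreover, if $f(Yg^{\Delta-1})<1$, then some branch has strength $f(Yg^{\Delta-1})$.*

*Proof.* Attach $\Delta$ copies of the branch to a new vertex with bias $x$. The partition function is a nonzero multiple of

$$z\gamma^\Delta+x+z\bar\gamma^\Delta x^2.$$

After a rotation of $x$, this is a multiple of $zg^{\Delta/2}(1+x^2)+x$. If $Yg^\Delta<1$, the latter has distinct real roots with product one, so one root lies in $\mathbb D$. A root in $\mathbb D$ persists when the other biases are moved slightly into $\mathbb D$, contradicting stability. Hence $Yg^\Delta\ge1$.

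Next attach $\Delta-1$ copies to a new root $u$, and put $y=Yg^{\Delta-1}\ge1$. For any $\theta$ we can choose $|x_u|=1$ so that $z\gamma^{\Delta-1}\bar x_u=\frac{\sqrt y}2e^{-i\theta}$. Apart from the factor $\rho^{\Delta-1}$, the three weights of the new branch are

$$1+\tfrac{\sqrt y}2(\lambda e^{-i\theta}+\mu e^{i\theta}),\qquad1+\sqrt y\cos\theta,\qquad1+\tfrac{\sqrt y}2(\mu e^{-i\theta}+\lambda e^{i\theta}).$$

Choose $\theta$ so that $\sqrt y\cos\theta$ is the point $c\in(-1,0)$ given by Lemma 4. The middle weight is nonzero, and by (5) the strength is $f(y)$. □

*Proof of Theorem 2.* Condition (2) says that some $g\in(0,1]$ satisfies

$$Yg^\Delta\ge1\qquad\text{and}\qquad Yg^{\Delta-1}(\lambda\mu-g)\ge1+\kappa g.\tag{6}$$

The second inequality is the same as $g\le f(Yg^{\Delta-1})$. By Lemma 4 and Theorem 6, condition (2) therefore gives the Lee–Yang property on all graphs of maximum degree at most $\Delta$.

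Conversely, suppose the property holds on all such trees. Let $g\le1$ be the infimum of the strengths of branches. Lemma 6 gives $Yg^\Delta\ge1$, so $g>0$. For each strength $g'\le1$, the number $f(Y(g')^{\Delta-1})$ is either at least 1 or is itself a strength. In both cases it is at least $g$. Letting $g'$ tend to $g$ yields (6). □

Two special cases can be read off. First let $\mu=1$, so that $\kappa=0$, and suppose that $\Delta\ge2$ and $\lambda\le\Delta/(\Delta-1)$. Then $g^{\Delta-1}(\lambda-g)$ is largest at $g=\lambda(\Delta-1)/\Delta\le1$. At this point $\lambda-g\le g$, so the second inequality in (6) implies the first. This gives (3).

Second, if $\Delta\ge Y+1$, then (2) is equivalent to (1). For if (6) holds and (1) fails, then $Y\geq1$ and $Y(\lambda\mu-1)<1+\kappa$. By the inequality of arithmetic and geometric means,

$$Yg^{\Delta-1}(\lambda\mu-g)<g^{\Delta-1}\big(1+(\Delta-1)(1-g)\big)+\kappa g\le1+\kappa g,$$

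which contradicts (6). So when $z=1$, trees of maximum degree five already determine the threshold for all graphs.

## 6 Sampling at unequal concentrations

Theorem 3 follows from Theorems 1 and 2 together with the following statement.

**Theorem 8.** *Fix rationals $\lambda>\mu\ge1$ and positive rationals $z_A\ne z_B$. Consider the graphs all of whose induced subgraphs have the Lee–Yang property at $z=\sqrt{z_Az_B}$. On these graphs the partition function has an FPRAS, and the Gibbs distribution can be sampled within total variation distance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

We run Glauber dynamics on the set of empty sites, summing out the tile types with Theorem 5. The passage from zero-freeness to covariance bounds follows [1, 8]; see [10] for a recent use of stability in ferromagnetic two-spin systems. The passage from covariances to a spectral gap is the field-dynamics localization of [6, 7]. We include both arguments because we need their dependence on the degree.

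By symmetry assume $z_A>z_B$, so the bias $x$ lies in $(0,1)$. The one-vertex subgraph gives $z\ge1/2$. Hence $z_A\ge1/2$ and $z_A+z_B\ge1$.

Let $U$ be a set of vertices of degree at most $d$. Let $\nu$ be the law of the set $S$ of empty sites, conditioned on $S\subseteq U$, so that $\nu(S)\propto I(G-S)$. For $u\in S$, filling the site $u$ shows that

$$\nu(S)\le\nu(S-u)\le(z_A+z_B)\lambda^d\,\nu(S).\tag{7}$$

For $T\subseteq U$ define

$$N_T(\boldsymbol\tau)=\sum_{T\subseteq S\subseteq U}\nu(S)\prod_{v\in S\setminus T}\tau_v.$$

**Lemma 7.** *There is $\delta\in(0,1)$, depending only on $x$, such that $N_T(\boldsymbol\tau)\ne0$ whenever every $\tau_v\in\mathbb C$ is within distance $\delta$ of $[0,1]$.*

*Proof.* Let $s_v,s'_v$ be the roots of $s^2-2\tau_vxs+x^2$, taking $\tau_v=0$ for $v\notin U$. For $\tau_v\in[0,1]$ both roots have modulus $x$. By compactness they remain in $\mathbb D$ when $\tau_v$ is within some $\delta$ of this interval.

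Apply Theorem 4 to the stable polynomial $Z_{G-T}$, one vertex at a time. It remains nonzero when the weights $(z,x_v,zx_v^2)$ are replaced by

$$\Big(z,\ \frac{s_v+s'_v}2,\ zs_vs'_v\Big)=x\,(z_A,\tau_v,z_B).$$

The resulting sum is a positive multiple of $N_T(\boldsymbol\tau)$. □

For $0<\tau\le1$, let $\nu_{T,\tau}$ be the distribution on sets $T\subseteq S\subseteq U$ proportional to $\nu(S)\tau^{|S|}$. Write $\mathbf 1_v$ for the indicator of $v\in S$ and $P_v$ for its mean under $\nu_{T,\tau}$. Put

$$L=\frac2\delta\ln\frac{(z_A+z_B)\lambda^d}{\delta}.$$

**Lemma 8.** *Under $\nu_{T,\tau}$, every $u\in U\setminus T$ satisfies*

$$\sum_{v\in U\setminus T}|\mathrm{Cov}(\mathbf 1_u,\mathbf 1_v)|\le(1+L\tau)P_u.$$

*Proof.* Write $N_T=N^0+\tau_uN_{T+u}$, and let $R=N_{T+u}/N^0$, a function of the remaining variables. By Lemma 7, $R$ is holomorphic and nonzero when these variables are within $\delta$ of $[0,1]$. Also $1+\tau_uR\ne0$ for $|\tau_u|<\delta$, so $|R|\le1/\delta$. At the real point $(\tau,\dots,\tau)$, inequality (7) gives $R\ge1/((z_A+z_B)\lambda^d)$.

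Let $e_v\in\{\pm1\}$ be the sign of $\partial_v\ln R$ at that point. The function

$$h(\zeta)=-\ln\big|\delta R\big((\tau+\zeta e_v)_v\big)\big|$$

is harmonic and nonnegative for $|\zeta|<\delta$. Harnack's inequality gives

$$\sum_{v\ne u}|\partial_v\ln R|\le|\nabla h(0)|\le2h(0)/\delta\le L.$$

Since $P_u=\tau R/(1+\tau R)$, for $v\ne u$ we have $\mathrm{Cov}(\mathbf 1_u,\mathbf 1_v)=\tau P_u(1-P_u)\,\partial_v\ln R$. The term $v=u$ is at most $P_u$. □

**Lemma 9.** *Every real function $\varphi$ on the subsets of $U$ satisfies*

$$\mathrm{Var}_\nu\,\varphi\le e^L\sum_S\nu(S)\sum_{v\in S}\big(\varphi(S)-\varphi(S-v)\big)^2.$$

*Proof.* Set all $\tau_v=\tau$, and let $m_T$ be the mean of $\varphi$ under $\nu_{T,\tau}$. Define

$$\Phi(\tau)=\sum_T(1-\tau)^{|T|}N_T\,\mathrm{Var}_{\nu_{T,\tau}}\varphi=\mathrm E_\nu\varphi^2-\sum_T(1-\tau)^{|T|}N_Tm_T^2,$$

where the second equality is the binomial theorem. This function extends smoothly to $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=\mathrm{Var}_\nu\varphi$.

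With sums over $v\in U\setminus T$, we have $N_T'=\sum_vN_{T+v}$ and $(N_Tm_T)'=\sum_vN_{T+v}m_{T+v}$. Differentiating and collecting terms gives

$$\Phi'(\tau)=\sum_T(1-\tau)^{|T|}\sum_vN_{T+v}\,(m_{T+v}-m_T)^2.$$

In particular, $\Phi'(0)$ is the double sum in the statement.

Fix $T$ and work under $\nu_{T,\tau}$. Put $c_v=m_{T+v}-m_T$, $\ell=\sum_vc_v\mathbf 1_v$ and $\Sigma=\sum_vP_vc_v^2$. Then $\mathrm{Cov}(\varphi,\ell)=\Sigma$. Lemma 8 and the bound $2|c_uc_v|\le c_u^2+c_v^2$ give $\mathrm{Var}\,\ell\le(1+L\tau)\Sigma$. By Cauchy–Schwarz, $\Sigma\le(1+L\tau)\mathrm{Var}\,\varphi$.

Since $\tau N_{T+v}=P_vN_T$, summing over $T$ yields $\tau\Phi'\le(1+L\tau)\Phi$. Hence $e^{-L\tau}\Phi(\tau)/\tau$ is nonincreasing, and $\Phi(1)\le e^L\Phi'(0)$. □

The constant $e^L$ is exponential in $d$. This is enough, because sites of more than logarithmic degree are almost never empty.

*Proof of Theorem 8.* In any induced subgraph, a site $u$ is occupied with probability at least $1/2$, since $\mu\ge1$ and $z_A+z_B\ge1$. Lemma 1 gives $|B_u|\le|A_u|$, so $u$ holds an **A** with probability at least $1/4$. For any vertex $v$, Jensen's inequality now gives

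$$\frac{\Pr(\sigma_v=\mathbf A)}{\Pr(\sigma_v=\mathbf 0)}\ge z_A\,\mathrm E_{G-v}\big[\lambda^{\#\{u\sim v:\ \sigma_u=\mathbf A\}}\big]\ge\tfrac12\lambda^{\deg(v)/4}.$$

Take $d=4\log_\lambda(4n/\varepsilon)$, and let $U$ consist of all vertices of degree at most $d$. With probability at least $1-\varepsilon/2$, every empty site lies in $U$. It therefore suffices to sample $S$ from $\nu$ and then fill in $G-S$ using Theorem 5.

Consider the heat-bath chain for $\nu$, which updates a random vertex of $U$. By (7), the capacity of the transition between $S$ and $S-v$ is at least $\nu(S)/(2n)$. By Lemma 9, the inverse spectral gap is at most

$$2ne^L=O\big(n\,(n/\varepsilon)^{8/\delta}\big).$$

The chain has no negative eigenvalues, and $\nu(\emptyset)\ge2^{-n}$ by (7). Started from $\emptyset$, it comes within $\varepsilon/8$ of $\nu$ in polynomially many steps.

Each step needs the ratio of two Ising partition functions. Theorem 5 estimates it with inverse polynomial relative error and failure probability, so the whole run can be simulated within distance $\varepsilon/8$. Sampling the tile types within $\varepsilon/8$ completes the sampler.

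Finally, the partition function is $I(G)/\nu(\emptyset)$ up to a factor $1+O(\varepsilon)$. Order the vertices of $U$, and write $\nu(\emptyset)$ as the product of the probabilities that each is occupied given that the earlier ones are. Each factor is at least $1/2$ and can be estimated by the same sampler with a smaller set $U$. This gives the FPRAS. □

## 7 Conclusions

We determined exactly when the circle theorem survives the presence of empty sites, both on all graphs and on graphs of each maximum degree. On general graphs with $z\geq1/2$, it holds at low temperature and fails at high temperature, in contrast to the saturated model.

Our induction is similar in spirit to those of Shearer [20], Scott and Sokal [19] and Weitz [23] for the hard-core model, where trees are also extremal. With three states, a bound on the ratio of two of them would not normally be enough. Here the symmetry between the tile types controls the third, through Lemma 2. The argument also uses the fact that empty sites do not interact, and it would be interesting to have a classification without this assumption.

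Three limitations remain. Theorem 2 concerns the worst graph of a given degree with site-dependent biases, so a particular lattice with a uniform bias may satisfy the circle theorem in a larger region. The zeros we find off the circle need not approach the real axis, so they do not by themselves imply a phase transition. Lastly, the exponent in our running time grows as the two concentrations approach each other, and Theorem 3 does not cover equal concentrations, the case raised in [11].

## References

[1] Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *Proc. 53rd ACM Symp. on Theory of Computing (STOC)*, 2021.

[2] T. Asano. Theorems on the partition functions of the Heisenberg ferromagnets. *J. Phys. Soc. Japan*, **29**: 350–359, 1970.

[3] M. Biskup, C. Borgs, J.T. Chayes, L.J. Kleinwaks and R. Kotecký. General theory of Lee–Yang zeros in models with first-order phase transitions. *Phys. Rev. Lett.*, **84**: 4794–4797, 2000.

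[4] M. Blume, V.J. Emery and R.B. Griffiths. Ising model for the λ transition and phase separation in He³–He⁴ mixtures. *Phys. Rev. A*, **4**: 1071–1077, 1971.

[5] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs II. *Comm. Pure Appl. Math.*, **62**: 1595–1631, 2009.

[6] X. Chen, W. Feng, Y. Yin and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. *Proc. 62nd IEEE Symp. on Foundations of Computer Science (FOCS)*, 2021.

[7] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *Proc. 63rd IEEE Symp. on Foundations of Computer Science (FOCS)*, 2022.

[8] Z. Chen, K. Liu and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. *Proc. 62nd IEEE Symp. on Foundations of Computer Science (FOCS)*, 2021.

[9] F. Dunlop. Zeros of partition functions via correlation inequalities. *J. Stat. Phys.*, **17**: 215–228, 1977.

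[10] W. Feng, H. Guo and Y. Yang. Fast counting and sampling for ferromagnetic two-spin systems. arXiv:2607.05248, 2026.

[11] S. Greenberg and D. Randall. Convergence rates of Markov chains for some self-assembly and non-saturated Ising models. *Theoretical Computer Science*, **410**: 1417–1427, 2009.

[12] R.B. Griffiths. Rigorous results for Ising ferromagnets of arbitrary spin. *J. Math. Phys.*, **10**: 1559–1565, 1969.

[13] M.R. Jerrum and A.J. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. on Computing*, **22**: 1087–1116, 1993.

[14] T.D. Lee and C.N. Yang. Statistical theory of equations of state and phase transitions II. *Phys. Rev.*, **87**: 410–419, 1952.

[15] E.H. Lieb and A.D. Sokal. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.*, **80**: 153–179, 1981.

[16] J. Liu, A. Sinclair and P. Srivastava. The Ising partition function: zeros and deterministic approximation. *J. Stat. Phys.*, **174**: 287–315, 2019.

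[17] D. Randall and D.B. Wilson. Sampling spin configurations of an Ising system. *Proc. 10th ACM/SIAM Symp. on Discrete Algorithms (SODA)*, S959–960, 1999.

[18] D. Ruelle. Characterization of Lee–Yang polynomials. *Annals of Mathematics*, **171**: 589–603, 2010.

[19] A.D. Scott and A.D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, **118**: 1151–1261, 2005.

[20] J.B. Shearer. On a problem of Spencer. *Combinatorica*, **5**: 241–245, 1985.

[21] A.D. Sokal. Chromatic roots are dense in the whole complex plane. *Combinatorics, Probability and Computing*, **13**: 221–261, 2004.

[22] M. Suzuki. Theorems on extended Ising model with applications to dilute ferromagnetism. *Prog. Theor. Phys.*, **40**: 1246–1256, 1968.

[23] D. Weitz. Counting independent sets up to the tree threshold. *Proc. 38th ACM Symp. on Theory of Computing (STOC)*, 140–149, 2006.
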